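\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\Large\sc A universality threshold for\\ normalized information distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\it Abstract}

\begin{center}
{\small\begin{minipage}{12.5cm}
We study which tables of normalized information distances can occur among $n$ categorical random vectors. We prove that entropies and pairwise mutual informations can be prescribed freely, up to a common factor, provided that no mutual information exceeds half of either entropy involved. The realization is exact when the data are rational or the inequalities are strict, and holds in the limit otherwise. In the same sense, every finite metric bounded by $1$ whose largest distance is at most twice the smallest is a normalized information distance. The ratio $2$ is optimal. For linear random vectors we prove more: the worst distortion needed to represent finite metrics of ratio $\Phi\ge2$ by their entropy distances is exactly $\Phi/2$. Three consequences follow. A uniformly random metric is, with high probability, an information distance up to a factor $1+o(1)$. Every finite metric space has a subset of polynomial size which is one up to a factor $1+\eps$. Under the randomized strong exponential time hypothesis, detecting a redundant pair among $n$ covariables with a gap smaller than $2$ takes essentially quadratic time.
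\end{minipage}}
\end{center}

\medskip
\noindent{\it Keywords and phrases}. Information distance, entropy distance, mutual information matrix, triangular inequality, Clifford algebra, redundancy.

\section{Introduction}

In Shannon's theory, the dependence between two categorical random vectors is measured by their mutual information. Subtracting it from a suitable complexity term produces a metric. The joint entropy gives the \emph{entropy distance} \cite{Cru}. The larger of the marginal entropies gives the Shannon version of the \emph{information distance} of \cite{BGLVZ,LCLMV}. Both remain metrics after normalization \cite{KSAG}. Coeurjolly, Drouilhet and Robineau \cite{CDR} placed these examples in a general class of normalized information-based divergences. They proposed this class for selecting covariables and for detecting redundancy among them, and they investigated the triangular inequality within it.

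In such applications one works with the table of all the pairwise distances between $n$ covariables. It is then natural to ask what can be said about this table beyond the triangular inequality. For linear correlations the answer is well known. The table is positive semidefinite, and this is a severe constraint: its off-diagonal entries can be chosen freely in $[0,c]$ only if $c=O(1/n)$. For mutual informations between vectors of unit entropy, the obvious construction gives each pair its own shared component. It allows a free choice only up to $c=1/(n-1)$.

Some further facts are known. Jakobsen \cite{Jak} showed that a matrix of mutual informations need not be positive semidefinite. For the algorithmic information distance, Hutter \cite{Hut} embedded finite subsets of $\ell_1$ and of Euclidean space, and asked for natural classes of metrics for which this distance is universal (his Open Problem 12). Hou \cite{Hou} has since obtained embeddings of complete bipartite graphs, together with some negative results. These constructions use special features of the metric to be represented. Closer in spirit to our result is a theorem of Applebaum and Arkis \cite{AA} in cryptography: for very long secrets, every predicate has a protocol of conditional disclosure with constant rate. That theorem does not prescribe pairwise mutual informations.

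We show that the free range is $c=1/2$ for every $n\ge3$, and that the same rule holds for unequal entropies (Theorem~\ref{th-main}). Consequently, the normalized information distance is universal for the finite metrics whose largest distance is at most twice the smallest. Limits are needed only on the boundary of this range. Universality fails for every larger ratio, already on eight points (Theorem~\ref{th-threshold}). The range is a large one, since a typical metric space lies very close to it \cite{KMPS,MT}.

The vectors that we construct are linear functions of fair bits. For linear vectors, and more generally for families in which mutual information can always be extracted, we prove that the ratio $2$ is also the exact limit of approximate representation (Theorem~\ref{th-torus} and Corollary~\ref{cor-dist}). We do not know whether this stronger converse holds for arbitrary random vectors.

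The paper is divided into three further sections. Section~\ref{sec-not} fixes the notation and the concept of universality. Section~\ref{sec-real} contains the construction and the two converses. Section~\ref{sec-red} applies the construction to typical metrics, to subsets of arbitrary metrics and to the cost of detecting redundancy.

\section{Normalized information distance and its tables}\label{sec-not}

\subsection{Some notation}

All the random vectors are discrete with finite entropy. Those that we construct take finitely many values. We write $H_{\X}$, $H_{\X|\Y}$, $I_{\X,\Y}$ and $I_{\X,\Y|\Z}$ for the entropy, the conditional entropy, the mutual information and the conditional mutual information. The entropy distance, the information distance and the normalized information distance are
\[
D^E(\X,\Y)=H_{\X|\Y}+H_{\Y|\X},\qquad D^I(\X,\Y)=\max(H_{\X|\Y},H_{\Y|\X}),
\]
\[
d^I(\X,\Y)=1-\frac{I_{\X,\Y}}{\max(H_{\X},H_{\Y})},
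\]
with $d^I=0$ when both entropies vanish. They satisfy the triangular inequality \cite{KSAG,CDR}.

A normalized information-based divergence has the form $\delta=1-I_{\X,\Y}/C_{\X,\Y}$. We say that it is \emph{of mean type} if the complexity term $C_{\X,\Y}$ lies between $H_{\X}$ and $H_{\Y}$. This covers $d^I$ and the four families $\delta^{S,\alpha}$, $\delta^{R,\alpha}$, $\delta^{P,\alpha}$, $\delta^{D,\alpha}$ of \cite{CDR}. When $H_{\X}=H_{\Y}=h>0$, all of them agree:
\begin{equation}\label{eq-equal}
\delta(\X,\Y)=d^I(\X,\Y)=\frac{D^I(\X,\Y)}{h}=\frac{D^E(\X,\Y)}{2h}.
\end{equation}
Expanding both sides in joint entropies gives the identity
\begin{equation}\label{eq-id}
I_{\X,\Y}-I_{\X,\Z}-I_{\Y,\Z}+H_{\Z}=H_{\Z|\X,\Y}+I_{\X,\Y|\Z}\ \ge 0 .
\end{equation}
If independent families $(\X_u)$ and $(\Y_u)$ are concatenated into $((\X_u,\Y_u))$, their entropies and mutual informations add. Every nonnegative real number is the entropy of a vector with finitely many values.

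\subsection{Linear and modular families}

Let $W$ be a finite-dimensional vector space over $\mathbb F_q$ and let $\omega$ be a uniformly distributed linear form on $W$. For a subspace $V$, let $\X_V$ be the restriction of $\omega$ to $V$. The pair $(\X_V,\X_{V'})$ carries the same information as $\X_{V+V'}$. Hence
\begin{equation}\label{eq-lin}
H_{\X_V}=\dim V\,\log q,\qquad I_{\X_V,\X_{V'}}=\dim(V\cap V')\,\log q .
\end{equation}
A family of such vectors is called \emph{linear}. A concatenation of independent linear families over the same field is linear.

\begin{definition}
A family is \emph{modular} if it is contained in a finite set $\mathcal L$ of random vectors with the following property. For all $\Z,\Z'\in\mathcal L$, the set $\mathcal L$ contains
\begin{itemize}
\item[$(i)$] a vector $\Z\vee\Z'$ which determines $(\Z,\Z')$ and is determined by it;
\item[$(ii)$] a vector $\Z\wedge\Z'$ which is a function of $\Z$, is also a function of $\Z'$, and has entropy $I_{\Z,\Z'}$.
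\end{itemize}
\end{definition}

Linear families are modular, by \eqref{eq-lin}. So are the families formed by the images of a uniform element of a finite group under homomorphisms. Condition $(ii)$ is the existence of a common information, as in \cite{HRSV}.

\subsection{Concept of universality}

A \emph{table} on $n\ge2$ points is a symmetric matrix $d=(d_{uv})$ with zero diagonal and positive entries elsewhere. Its \emph{spread} is
\[
\Phi(d)=\max_{u\ne v}d_{uv}\Big/\min_{u\ne v}d_{uv}.
\]
A table of spread at most $2$ is automatically a metric. We say that $d$ is \emph{realized} by $\X_1,\dots,\X_n$ if $d^I(\X_u,\X_v)=d_{uv}$ for all $u,v$. For $\Phi\ge1$, we consider the following property.

\medskip
\noindent\textbf{[U($\Phi$)]} For every $n$, every metric on $n$ points which is bounded by $1$ and has spread at most $\Phi$ is a limit of realized tables.

\medskip
\noindent It says that, in this range, the triangular inequality is the only closed constraint on the normalized information distance.

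\section{Realization of prescribed informations}\label{sec-real}

\subsection{Construction and main result}

The first step represents an arbitrary graph by subspaces. These are the kernels of isotropic vectors acting on a Clifford module, which are classical objects in the theory of spinors \cite{Che}. We give a direct description over $\mathbb F_2$.

\begin{lemma}\label{lem-cliff}
Let $G$ be a graph on $\{1,\dots,n\}$, $n\ge2$. There are subspaces $V_1,\dots,V_n$ of $\mathbb F_2^{2^n}$, each of dimension $2^{n-1}$, such that for $u\ne v$
\[
\dim(V_u\cap V_v)=\begin{cases}2^{n-2}&\text{if $uv$ is an edge of $G$,}\\ 0&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
Let $W$ have a basis $(e_S)$ indexed by the subsets of $\{1,\dots,n\}$. Define linear maps by
\[
A_ue_S=\begin{cases}e_{S\cup\{u\}}&u\notin S,\\0&u\in S,\end{cases}\qquad
B_ue_S=\begin{cases}e_{S\setminus\{u\}}&u\in S,\\0&u\notin S.\end{cases}
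\]
Write $[P,Q]=PQ+QP$. Since the characteristic is $2$, this vanishes exactly when $P$ and $Q$ commute. Maps with different indices commute, and we have $A_u^2=B_u^2=0$ and $[A_u,B_u]=\mathrm{id}$. Put
\[
T_u=A_u+\sum_{w<u,\ uw\notin G}B_w,\qquad V_u=\ker T_u .
\]
The terms of $T_u$ commute and have square zero. Hence
\[
T_u^2=0,\qquad [T_u,B_u]=\mathrm{id},\qquad [T_u,B_v]=0\quad(v\ne u).
\]
For $v<u$, the only possible contribution to $[T_u,T_v]$ comes from $[B_v,A_v]$. So $[T_u,T_v]$ is $0$ if $uv\in G$, and is $\mathrm{id}$ otherwise.

Let $W'$ be a subspace stable under $T_v$ and $B_v$. If $x\in W'$ and $T_vx=0$, then $x=[T_v,B_v]x=T_v(B_vx)$. Since $T_v^2=0$, the kernel and the image of $T_v$ on $W'$ coincide. Therefore
\begin{equation}\label{eq-half}
\dim(W'\cap V_v)=\tfrac12\dim W'.
\end{equation}
The choice $W'=W$ gives $\dim V_v=2^{n-1}$. If $uv\in G$, then $T_v$ and $B_v$ both commute with $T_u$, so \eqref{eq-half} applies to $W'=V_u$. If $uv\notin G$, every $x\in V_u\cap V_v$ satisfies $x=[T_u,T_v]x=0$.
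\end{proof}

\begin{theorem}\label{th-main}
Let $h_1,\dots,h_n$ be positive numbers and let $J_{uv}=J_{vu}$, $u\ne v$, satisfy
\begin{equation}\label{eq-hyp}
0\le J_{uv}\le\tfrac12\min(h_u,h_v).
\end{equation}
Assume either that all these numbers are rational, or that all the right-hand inequalities in \eqref{eq-hyp} are strict. Then there are $\lambda>0$ and random vectors $\X_1,\dots,\X_n$ with finitely many values such that
\[
H_{\X_u}=\lambda h_u,\qquad I_{\X_u,\X_v}=\lambda J_{uv}\quad(u\ne v).
\]
In the rational case, the family can be chosen linear over $\mathbb F_2$, and $\lambda$ can be any sufficiently divisible integer multiple of $\log2$. For $n\ge3$, the constant $\frac12$ cannot be increased.
\end{theorem}

\begin{proof}
Consider first the rational case. Let $m$ be any positive integer such that all the $mh_u$ and $2mJ_{uv}$ are integers. For $1\le j\le m\max_uh_u$, let $G_j$ be the graph of the pairs with $2mJ_{uv}\ge j$. Let $(\X_u^j)_u$ be the linear family that Lemma~\ref{lem-cliff} associates with $G_j$, and take these families independent. Set
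\[
\X_u=(\X_u^1,\dots,\X_u^{mh_u}).
\]
By \eqref{eq-hyp}, if $uv\in G_j$ then both $\X_u$ and $\X_v$ have a $j$-th component. Thus \eqref{eq-lin} gives
\[
H_{\X_u}=mh_u\,2^{n-1}\log2,\qquad I_{\X_u,\X_v}=2mJ_{uv}\,2^{n-2}\log2 .
\]
This is the claim with $\lambda=m2^{n-1}\log2$.

Assume now that the inequalities are strict. Choose rational numbers $h'_u$ with $2\max_vJ_{uv}<h'_u<h_u$. Then choose rational numbers $J'_{uv}=J'_{vu}\in[0,J_{uv}]$ so close to $J_{uv}$ that
\[
r_u=h_u-h'_u-\sum_{v\ne u}(J_{uv}-J'_{uv})\ge0\quad\text{for all }u .
\]
Apply the rational case to $(h',J')$, with some factor $\lambda$. For each pair $uv$, append to both $\X_u$ and $\X_v$ the same new independent vector, of entropy $\lambda(J_{uv}-J'_{uv})$. Finally, append to each $\X_u$ a new independent vector of entropy $\lambda r_u$. The resulting family has the required entropies and mutual informations.

For the last assertion, note that the data $h_3=1$, $J_{12}=0$, $J_{13}=J_{23}>\frac12$ contradict \eqref{eq-id}.
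\end{proof}

All other data satisfying \eqref{eq-hyp} are limits of data for which the inequalities are strict.

\begin{corollary}\label{cor-real}
Let $d$ be a table bounded by $1$. Assume that $\Phi(d)<2$, or that $\Phi(d)=2$ and $d$ is rational. Then $d$ is realized by vectors with a common entropy. For these vectors, $\delta(\X_u,\X_v)=d_{uv}$ for every divergence $\delta$ of mean type. If $d$ is rational, the family can be chosen linear.
\end{corollary}

\begin{proof}
Let $b=\max d_{uv}$ and apply Theorem~\ref{th-main} with $h_u=b$ and $J_{uv}=b-d_{uv}$. Append to all the vectors the same independent vector of entropy $\lambda(1-b)$. In the rational case we can take it to be a string of fair bits. Then $H_{\X_u}=\lambda$ and $I_{\X_u,\X_v}=\lambda(1-d_{uv})$, and we conclude by \eqref{eq-equal}.
\end{proof}

\begin{remark}
For vectors of equal entropy, the normalized entropy distance $d^E=D^E/H_{\X,\Y}$ equals $2d^I/(1+d^I)$. Hence every table with off-diagonal entries in $(\frac23,1]$ is a table of normalized entropy distances.
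\end{remark}

\begin{remark}
The construction uses a number of bits which is exponential in $n$. We do not know how far this can be reduced.
\end{remark}

\subsection{Around the property [U($\Phi$)]}

Beyond the spread $2$, the triangular inequality is no longer sufficient. Let $P_1,\dots,P_4$ be four disjoint pairs of points. Join each point of $P_j$ to each point of $P_{j+1}$, and let $\rho$ be the distance in the resulting graph. In particular, the two points of a pair are at distance $2$, and the points of $P_1$ are at distance $3$ from those of $P_4$.

\begin{proposition}\label{prop-eight}
Let $0<2a<c\le\min(3a,1)$. The eight-point metric $d=\min(a\rho,c)$ is not a limit of realized tables.
\end{proposition}

\begin{proof}
Suppose that it is the limit of the tables of a sequence of families. Divide the joint entropies of each family by its largest marginal entropy, and pass to a convergent subsequence. We keep the notation $H$, $I$ for the limits. They satisfy Shannon's inequalities, as well as
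\[
\max_uH_u=1,\qquad I_{u,v}=(1-d_{uv})\max(H_u,H_v).
\]
Let $\{u,w\}$ be one of the four pairs, let $v$ belong to a neighbouring pair, and put $M=\max(H_u,H_w)$. By \eqref{eq-id},
\[
0\le H_{v|u,w}\le(1-2a)M-(1-a)\big[\max(H_u,H_v)+\max(H_w,H_v)\big]+H_v .
\]
If $H_v<M$, the bracket is at least $M+H_v$, so the right-hand side is at most $a(H_v-M)<0$. This is impossible. If $H_v\ge M$, the right-hand side equals $(1-2a)(M-H_v)$, and $a<\frac12$. We conclude that
\[
H_v=M\qquad\text{and}\qquad H_{v|u,w}=0 .
\]
The first equality, applied to all neighbouring pairs, shows that the eight marginal entropies equal $1$. The second shows that each pair determines the next one. The joint entropy of the eight points is therefore that of $P_1$, namely $1+2a$. But a point of $P_1$ and a point of $P_4$ already have joint entropy $1+c>1+2a$.
\end{proof}

\begin{theorem}\label{th-threshold}
The property \textbf{\textup{[U($\Phi$)]}} holds if and only if $\Phi\le2$.
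\end{theorem}

\begin{proof}
A table bounded by $1$ with spread at most $2$ is a limit of such tables with spread less than $2$, to which Corollary~\ref{cor-real} applies. If $\Phi>2$, use Proposition~\ref{prop-eight} with $a=\frac13$ and $c=\min(\Phi,3)/3$.
\end{proof}

\subsection{Around the distortion of modular families}

Proposition~\ref{prop-eight} relies on triangles that are exactly degenerate. It leaves open the possibility that metrics of large spread have good approximate representations. We now determine how good these can be for modular families.

The inequality below has the form of the metric cotype inequalities of Mendel and Naor \cite{MN}. Modular lattices carry a geometry of nonpositive curvature \cite{CCHO}, and Eskenazis, Mendel and Naor \cite{EMN} proved such inequalities in nonpositive curvature by means of barycenters and martingales. These two works point to a bound with some absolute constant, and we borrow from \cite{EMN} the idea of fixing the coordinates one at a time. Here the barycenters are replaced by the minimizers of a submodular function. This gives a direct proof and the optimal constant.

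\begin{theorem}\label{th-torus}
Let $R\ge2$ and $k\ge64R^2$ be integers, and put $\eps=(R^2/k)^{1/3}$. Every modular family $(\X_x)$ indexed by $(\mathbb Z/2R\mathbb Z)^k$ satisfies
\begin{equation}\label{eq-torus}
\EE\,D^E(\X_x,\X_{x+Re_i})\le(2+9\eps)\ \EE\,D^E(\X_{x+\xi},\X_{x+\xi'}).
\end{equation}
Here $e_1,\dots,e_k$ is the standard basis, and the expectations are over independent uniform $x\in(\mathbb Z/2R\mathbb Z)^k$, $i\in\{1,\dots,k\}$ and $\xi,\xi'\in\{0,1\}^k$.
\end{theorem}

\begin{proof}
Let $\bar D$ be the expectation on the right-hand side, and let $\mathcal L$ be as in the definition of a modular family. A \emph{$j$-face} is a set
\[
F(x,S)=\Big\{x+\sum_{i\in S}\xi_ie_i:\ \xi_i\in\{0,1\}\Big\},\qquad |S|=j .
\]
A random $j$-face is obtained by choosing $x$ and $S$ uniformly. For a face $F$, a vector $\Z\in\mathcal L$ and $t\in[-1,1]$, define
\begin{align*}
\Psi_F(\Z,t)&=\frac1{|F|}\sum_{y\in F}\big[(1-t)H_{\Z|\X_y}+(1+t)H_{\X_y|\Z}\big]\\
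&=\frac1{|F|}\sum_{y\in F}\big[2H_{\Z,\X_y}-(1+t)H_{\Z}-(1-t)H_{\X_y}\big].
\end{align*}
Let $\tau_F(t)=\min_{\Z\in\mathcal L}\Psi_F(\Z,t)$. This is a nonnegative concave function of $t$. Let $\tau_j(t)$ be its mean over a random $j$-face.

\emph{Step 1: two almost optimal vectors are close.} For $\Z,\Z'\in\mathcal L$, we have
\[
H_{\Z\vee\Z'}+H_{\Z\wedge\Z'}=H_{\Z}+H_{\Z'},\qquad H_{\Z\vee\Z'}-H_{\Z\wedge\Z'}=D^E(\Z,\Z').
\]
Moreover, $(\Z\wedge\Z',\X_y)$ is a function of $(\Z,\X_y)$ and also of $(\Z',\X_y)$. So its entropy is at most their mutual information, that is,
\[
H_{\Z\vee\Z',\X_y}+H_{\Z\wedge\Z',\X_y}\le H_{\Z,\X_y}+H_{\Z',\X_y}.
\]
For $s>0$ and $|t|+s\le1$, these three relations give
\[
\Psi_F(\Z\vee\Z',t+s)+\Psi_F(\Z\wedge\Z',t-s)\le\Psi_F(\Z,t)+\Psi_F(\Z',t)-sD^E(\Z,\Z').
\]
It follows that
\begin{equation}\label{eq-stab}
sD^E(\Z,\Z')\le\Psi_F(\Z,t)+\Psi_F(\Z',t)-\tau_F(t+s)-\tau_F(t-s).
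\end{equation}

\emph{Step 2: choice of the parameters.} For $i\in S$, the face $F=F(x,S)$ is the disjoint union of $F^0=F(x,S\setminus\{i\})$ and $F^1=F^0+e_i$. We have $2\Psi_F=\Psi_{F^0}+\Psi_{F^1}$. If $F$ is a random $j$-face and $i$ is uniform in $S$, then $F^0$ and $F^1$ are both distributed as a random $(j-1)$-face. Hence $\tau_{j-1}\le\tau_j$. Taking $\Z=\X_{y'}$ with $y'$ uniform in $F$ shows that $\tau_k\le\bar D$. Each $\tau_j$ is thus concave on $[-1,1]$ with values in $[0,\bar D]$, and so is $2\bar D$-Lipschitz on $[-\frac12,\frac12]$.

Put $s=\sqrt{\eps/(2k)}$, so that $\eps\le\frac14$ and $s\le\frac14$. Set
\[
\Gamma_j(t)=\big[\tau_j(t)-\tau_{j-1}(t)\big]+\big[2\tau_{j-1}(t)-\tau_{j-1}(t+s)-\tau_{j-1}(t-s)\big].
\]
The first bracket has mean at most $\bar D/k$ over $j\in\{1,\dots,k\}$. The integral of the second bracket over $t\in[-\eps,\eps]$ equals
\[
\int_0^s\big[\tau_{j-1}(\eps+r-s)-\tau_{j-1}(\eps+r)+\tau_{j-1}(r-\eps)-\tau_{j-1}(r-\eps-s)\big]\,dr\le4\bar Ds^2 .
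\]
Its mean over this interval is therefore at most $2\bar Ds^2/\eps=\bar D/k$. We can thus fix $j$ and $t\in[-\eps,\eps]$ such that $\Gamma_j(t)\le2\bar D/k$.

\emph{Step 3: translation of the minimizers.} For every face $F$, choose a minimizer $\Z_F$ of $\Psi_F(\cdot,t)$. Let $F$ be a random $j$-face, with $i$, $F^0$ and $F^1$ as above. Apply \eqref{eq-stab} on $F^0$ to the pair $(\Z_F,\Z_{F^0})$, and on $F^1$ to the pair $(\Z_F,\Z_{F^1})$. Add the two inequalities, use the triangular inequality and take expectations. We obtain
\[
s\,\EE\,D^E(\Z_{F^0},\Z_{F^0+e_i})\le2\Gamma_j(t)\le4\bar D/k .
\]
The law of $(F^0,i)$ is invariant under translation of $F^0$ by $e_i$. Since $R/\sqrt k=\eps^{3/2}$, it follows that
\[
\EE\,D^E(\Z_{F^0},\Z_{F^0+Re_i})\le\frac{4R\bar D}{sk}=4\sqrt2\,\eps\bar D .
\]
Now let $y$ be uniform in $F^0$. Since $|t|\le\eps$, the definition of $\Psi$ gives
\[
\EE\,D^E(\X_y,\Z_{F^0})\le\frac{\tau_{j-1}(t)}{1-\eps}\le\frac{\bar D}{1-\eps}.
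\]
The same bound holds for $y+Re_i$ and $F^0+Re_i$. The pair $(y,i)$ is uniformly distributed. Hence the left-hand side of \eqref{eq-torus} is at most
\[
\Big(\frac2{1-\eps}+4\sqrt2\,\eps\Big)\bar D\le(2+9\eps)\bar D.\qedhere
\]
\end{proof}

The \emph{modular distortion} of a finite metric $d$ is the infimum of the numbers $K$ for which there are a modular family and $\lambda>0$ such that
\[
\lambda d_{uv}\le D^E(\X_u,\X_v)\le K\lambda d_{uv}\quad\text{for all }u,v .
\]

\begin{corollary}\label{cor-dist}
$(i)$ The supremum of the modular distortion over all finite metrics of spread at most $\Phi$ is $\max(1,\Phi/2)$.

$(ii)$ Let $\varphi:(0,\infty)\to(0,\infty)$. The table $(\varphi(d_{uv}))_{u\ne v}$ is a limit of positive multiples of $D^E$-tables of modular families, for every finite metric $d$, if and only if $\sup\varphi\le2\inf\varphi$.

Both statements remain true with ``linear'' in place of ``modular''.
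\end{corollary}

\begin{proof}
A table of spread at most $2$ is a limit of rational tables of spread at most $2$. By Corollary~\ref{cor-real} and \eqref{eq-equal}, it is a limit of multiples of $D^E$-tables of linear families. This proves the sufficiency in $(ii)$. Applied to the truncation of $d$ at twice its smallest distance, it gives the upper bound in $(i)$.

For the converses, let $r'>2r>0$ and $R=\lceil r'/r\rceil$. Give $(\mathbb Z/2R\mathbb Z)^k$ the metric $\min(r\|x-y\|_\infty,r')$, where each coordinate carries the cyclic distance. The pairs on the left of \eqref{eq-torus} are at distance $r'$. Those on the right are at distance $r$ or $0$. Letting $k\to\infty$ gives the lower bound in $(i)$, with $r'/r=\Phi$. In $(ii)$ it gives $\varphi(r')\le2\varphi(r)$. When $r'\le2r$, this last inequality follows from a triangle with sides $r,r,r'$.
\end{proof}

\begin{remark}
The constant $2$ in \eqref{eq-torus} is optimal, since the metric $\min(\|x-y\|_\infty,2)$ is a multiple of the $D^E$-table of a linear family. The proof of \eqref{eq-torus} needs the vector $\Z\wedge\Z'$, which does not exist in general. For arbitrary random vectors we prove only that the worst distortion at spread $\Phi>2$ is at most $\Phi/2$, together with Proposition~\ref{prop-eight}.
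\end{remark}

\section{Redundancy framework}\label{sec-red}

We now regard $\X_1,\dots,\X_n$ as covariables, two of which are redundant when their distance is small.

\subsection{Around typical and arbitrary tables}

Let $\mathcal M_n\subset[0,1]^{\binom n2}$ be the polytope of the pseudometrics on $n$ points that are bounded by $1$. We use two known results.
\begin{itemize}
\item Kozma, Meyerovitch, Peled and Samotij \cite{KMPS} proved that $\mathcal M_n$ has volume at most $2^{-\binom n2}e^{O(n^{3/2})}$. They also proved that, for some $c>0$, a uniform element of $\mathcal M_n$ has all its distances at least $\frac12(1-n^{-c})$ with probability tending to $1$.
\item Mubayi and Terry \cite{MT} proved that, for fixed even $r\ge4$, the proportion of the metrics with values in $\{1,\dots,r\}$ having all their distances at least $r/2$ tends to $1$.
\end{itemize}

\begin{corollary}\label{cor-typ}
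Let $n\to\infty$.

$(i)$ For fixed even $r\ge4$, the proportion of the metrics on $n$ points with values in $\{\frac1r,\frac2r,\dots,1\}$ that are exactly realized tends to $1$.

$(ii)$ If $d$ is uniform in $\mathcal M_n$, then with probability tending to $1$ there are random vectors such that $d_{uv}\le d^I(\X_u,\X_v)\le(1+O(n^{-c}))\,d_{uv}$ for all $u,v$.

$(iii)$ The closure of the set of realized tables has volume $2^{-\binom n2}e^{O(n^{3/2})}$.
\end{corollary}

\begin{proof}
For $(i)$, apply Corollary~\ref{cor-real} directly. For $(ii)$, apply it to the table with off-diagonal entries $\max(d_{uv},\frac12+n^{-c})$. For $(iii)$, note that this closure contains $[\frac12,1]^{\binom n2}$ and is contained in $\mathcal M_n$.
\end{proof}

We do not claim that the metric in $(ii)$ is itself exactly realized.

We turn to arbitrary metrics. For embeddings into Hilbert space, Bartal, Linial, Mendel and Naor \cite{BLMN} found a phase transition at distortion $2$. Above this value, every $n$-point space has an embeddable subset of polynomial size. Below it, only subsets of size of order $\log n$ can be guaranteed. For the information distance, polynomial size is reached at every distortion larger than $1$.

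\begin{proposition}\label{prop-ramsey}
For every $\eps>0$ there is $c>0$ with the following property. Every metric space $d$ on $n\ge2$ points has a subset $S$ with $|S|\ge n^c$, for which there are $\lambda>0$ and a linear family with a common entropy such that
\[
\lambda d_{uv}\le d^I(\X_u,\X_v)\le(1+\eps)\lambda d_{uv}\qquad(u,v\in S).
\]
\end{proposition}

\begin{proof}
Fix a small $\eta\in(0,1)$ and let $K=1+1/\eta$. We use the following result of \cite{BLMN} on hierarchically well-separated trees. There is $c=c(\eta)>0$ such that every $n$-point metric space has a subset $S$, $|S|\ge n^c$, which is the set of leaves of a rooted tree with two properties:
\begin{itemize}
\item the internal nodes $z$ carry labels $\rho_z>0$, which decrease by a factor at least $K$ from a node to an internal child;
\item $\rho_z\le d_{uv}\le(2+\eta)\rho_z$ whenever $z$ is the last common ancestor of two distinct leaves $u$ and $v$.
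\end{itemize}
We may assume that every internal node has at least two children.

For an internal node $z$, choose a leaf $p_i$ below its $i$-th child. For $i\ne j$, choose rational numbers $d^z_{ij}=d^z_{ji}\in[\rho_z,2\rho_z]$ within $2\eta\rho_z$ of $d_{p_ip_j}$. Apply Theorem~\ref{th-main} with all the entropies equal to $h^z=\max d^z_{ij}$ and with $J_{ij}=h^z-d^z_{ij}$. We obtain a linear family $(\X^z_i)_i$ with a common entropy such that $D^I(\X_i^z,\X_j^z)=\mu d^z_{ij}$. The factor $\mu$ can be taken the same for all $z$. Take these families independent.

For $u\in S$, let $i(z,u)$ be the child of $z$ leading to $u$, and let $i(z,u)=1$ if $u$ is not below $z$. The vectors $\X_u=(\X^z_{i(z,u)})_z$ have a common entropy, and
\[
\mu^{-1}D^I(\X_u,\X_v)=\sum_zd^z_{i(z,u)\,i(z,v)} .
\]
Let $z$ be the last common ancestor of $u\ne v$. Only $z$ and the nodes on the paths from $z$ to $u$ and to $v$ contribute to this sum. The term of $z$ differs from $d_{uv}$ by at most $2\eta\rho_z+6\rho_z/K$. The other terms add up to at most $4\rho_z/(K-1)$. So the sum differs from $d_{uv}$ by at most $12\eta\,d_{uv}$. We conclude by \eqref{eq-equal}, taking $\eta$ small enough.
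\end{proof}

\subsection{Around the detection of a redundant pair}

Consider $n$ covariables observed on $N$ individuals, with all the entropies computed from the empirical distribution. For $a<b$, let \textbf{[R($a,b$)]} be the problem of deciding between two cases:
\begin{itemize}
\item some pair $u\ne v$ satisfies $d^I(\X_u,\X_v)\le a$;
\item all the pairs $u\ne v$ satisfy $d^I(\X_u,\X_v)\ge b$.
\end{itemize}
For the Hamming distance, the analogous problem is solved by hashing in time $n^{2-\gamma}N^{O(1)}$, with $\gamma>0$, for every fixed ratio $b/a>1$ \cite{IM}.

Rubinstein \cite{Rub} proved that this exponent must deteriorate as the ratio tends to $1$. More precisely, assume the strong exponential time hypothesis, which we take in its randomized form. Then for every $\gamma>0$ there is $\eps>0$ for which no algorithm running in time $O(n^{2-\gamma})$ approximates, within a factor $1+\eps$, the smallest Hamming distance between two sets $A,B\subset\{0,1\}^{O(\log n)}$ of size $n$. Universality turns this arbitrarily small gap into any gap below $2$.

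\begin{proposition}\label{prop-seth}
Let $0<a<b<\min(1,2a)$ and $\gamma>0$. Under the randomized strong exponential time hypothesis, no randomized algorithm solves \textbf{\textup{[R($a,b$)]}} in time $n^{2-\gamma}N^{O(1)}$. This holds already for $N=(\log n)^{O(1)}$ and covariables of equal entropy, hence for every divergence of mean type.
\end{proposition}

\begin{proof}
Suppose that such an algorithm exists, and fix any $\eps>0$. For an integer $r\ge1$, call a pair $(x,y)\in A\times B$ \emph{close} if its Hamming distance is at most $r$, and \emph{distant} if it exceeds $(1+\eps)r$. We show how to distinguish, in time $n^{2-\gamma}(\log n)^{O(1)}$, the case where some pair is close from the case where all pairs are distant. The distance $0$ is detected by sorting. Running over the $O(\log n)$ values of $r$, with repetitions to reduce the error, then contradicts Rubinstein's theorem for $\gamma/2$.

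Choose $\kappa\in(b,\min(1,2a))$ and $\eta>0$ such that
\[
\kappa(\tfrac12+2\eta)<a,\qquad\kappa(1-2\eta)>b .
\]

\emph{Reduction to a finite alphabet.} We use the random parities of \cite{KOR}. Select each coordinate independently with probability $1/(4r)$, and add the selected coordinates modulo $2$. Two points at distance $\ell$ get different bits with probability $\frac12\big(1-(1-\frac1{2r})^\ell\big)$. This probability increases with $\ell$, and grows by at least $\frac14(1-e^{-\eps/2})$ between $\ell=r$ and $\ell=(1+\eps)r$.

Take $m\ge1/\eta$ independent bits of this kind, with $m$ large enough in terms of $\eps$ and $\eta$ only. There is then a threshold $\theta$ such that the words of $x$ and $y$ differ in at most $\theta$ places with probability at least $1-\eta$ if the pair is close, and at most $\eta$ if it is distant.

The \emph{symbol} of a point consists of its side ($A$ or $B$), its word, and a tag drawn uniformly from $\{1,\dots,m\}$, independently for each point. Let $G$ be the graph on the $2m2^m$ symbols in which two symbols are adjacent if their sides differ and their words differ in at most $\theta$ places. Let $g(\sigma,\sigma')$ be $0$ for equal symbols, $\frac12$ for adjacent symbols and $1$ otherwise. The mean of $g$ is at most $\frac12+\eta$ for a close pair. It is at least $1-\eta$ for a distant pair, and also for two different points of the same side.

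Repeat the whole experiment $L=\lceil C\log n\rceil$ times independently. This gives each point $x$ symbols $\sigma_1(x),\dots,\sigma_L(x)$. For $C$ large enough, Hoeffding's inequality shows that, with probability tending to $1$, all the averages
\[
\bar g(x,y)=\frac1L\sum_{l=1}^Lg\big(\sigma_l(x),\sigma_l(y)\big)
\]
are within $\eta$ of their means.

\emph{Construction of the covariables.} The size of $G$ does not depend on $n$. Concatenate independent copies of the family that Lemma~\ref{lem-cliff} associates with $G$. We obtain vectors $\Y_\sigma$ with a common entropy $h=\frac{\kappa}{1-\kappa}\log L+O(1)$. They are defined on a uniform probability space $\Omega$ with $e^{2h}$ points, and satisfy $D^I(\Y_\sigma,\Y_{\sigma'})=h\,g(\sigma,\sigma')$.

Take $\{1,\dots,L\}\times\Omega$ as the set of individuals, so that $N=(\log n)^{O(1)}$. With each of the $2n$ points $x$, associate the covariable
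\[
\X_x(l,\omega)=\big(l,\Y_{\sigma_l(x)}(\omega)\big).
\]
These covariables are computed in time $n(\log n)^{O(1)}$. They all have entropy $h+\log L$, and
\[
d^I(\X_x,\X_y)=\frac{h}{h+\log L}\,\bar g(x,y)=(\kappa+o(1))\,\bar g(x,y).
\]
For large $n$, a close pair thus gives a distance at most $a$. If all the pairs of $A\times B$ are distant, all the distances are at least $b$. One call to the algorithm for \textbf{[R($a,b$)]} separates the two cases.
\end{proof}

\end{document}
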